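# How much input structure can matter in non-monotonic graded-response perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal capacity of graded-response perceptrons with random binary outputs is studied, with gain and threshold optimized. The inputs are either Gaussian or binary Markov patterns with bias and spatial correlations. If each output is accepted on at most $r$ intervals of the local field, changing the input ensemble is proved to change the capacity by a factor $O(\ln\ln r)$. This order is attained between each binary ensemble and the Gaussian one. On compact parameter ranges, and up to an overall factor and an arbitrarily small relative error, the capacity can be any positive continuous even function of the input bias while being independent of the output bias.

## I. INTRODUCTION

Non-monotonic input-output relations can raise the optimal capacity of a perceptron above the classical value [1,2], as replica calculations show [3,4]. For monotonic relations, biased and spatially correlated patterns were treated in [2,5,6].

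Bollé and Verbeiren [7] combined the two subjects. Their replica analysis indicates that input bias and correlations can be absorbed by rescaling the parameters of the perceptron. The capacity at the best gain would then depend on the outputs alone. They also report that it generally does not decrease with the output bias.

Rigorous work on non-convex perceptrons now includes variational formulas and bounds for the free energy with Gaussian patterns [8,9]. Independence of the input distribution has been established for convex losses with random labels [10], and for non-convex losses when the couplings are delocalized [11]. Example 2 of [11] shows that one large coupling can destroy this independence at fixed norm, but that discrepancy disappears once gain and threshold are optimized. These results do not bound the effect of the inputs when the couplings are unrestricted. The purpose of this paper is to determine how large that effect can be.

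In Section II we specify the model and derive two general bounds on the capacity. In Section III we prove three results for Gaussian and binary Markov inputs, with random binary outputs and at most $r$ acceptance intervals per output.

- The conclusion of [7] always holds up to a factor $O(\ln\ln r)$ (Theorem 1).
- This order cannot be improved, even for odd relations (Theorem 2).
- The dependence on the two biases, on compact ranges and up to scale, obeys only the constraints imposed by symmetry and by discarding patterns. Any increasing dependence on the correlation strength can also be approximated (Theorem 3).

Section IV contains concluding remarks.

## II. MOMENT ANALYSIS

The perceptron receives $p=\lfloor\alpha N\rfloor$ independent patterns $(\xi^\mu,\zeta^\mu)$. The outputs $\zeta=\pm1$ have mean $m_o\in(-1,1)$ and are independent of the inputs $\xi\in\mathbb R^N$.

The input-output relation $g$, with any output tolerance and stability, enters only through the sets $I_\pm$ of accepted fields. We assume that these are disjoint and independent of $N$, and that each is a nonempty union of at most $r$ intervals of positive length. Without loss of generality $r\ge16$. The patterns are *stored* if, for some $w\in\mathbb R^N$ and $\theta\in\mathbb R$,
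$$\theta+w\cdot\xi^\mu\in I_{\zeta^\mu}\quad\text{for all }\mu. \tag{1}$$
The Euclidean norm $|w|$ is the gain of [7]. We do not assume a sharp transition, and put
$$\alpha^-=\sup\{\alpha:P(\text{stored})\to1\},\qquad \alpha^+=\inf\{\alpha:P(\text{stored})\to0\}.$$

We consider two kinds of input ensembles.

- **Binary.** For $|m|<1$ and $0\le S<1$, the spin $\xi_1=\pm1$ has mean $m$. Each further spin copies its predecessor with probability $S$, and is otherwise drawn afresh with mean $m$. The covariance is $(1-m^2)S^{|i-j|}$. The cases $S=0$ and $m=0$ give the biased and the correlated patterns of [7].
- **Gaussian.** Any mean and any nonsingular covariance are allowed. An affine change of variables in (1) shows that all these ensembles have the same $\alpha^\pm$. We therefore use the standard Gaussian and set $m=0$.

Constants $c,C>0$ may depend on the ensembles and on $m_o$, locally uniformly in $(m,S,m_o)$, but never on $g$. "Whp" means with probability tending to one as $N\to\infty$. Put $\eta_i=\xi_i-m$, and let $X$ be the matrix with rows $\eta^\mu$.

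**Lemma 1.** Fix $\alpha\ge1$.

(a) $\mathrm{Var}(u\cdot\eta)\asymp|u|^2$ and $Ee^{u\cdot\eta}\le e^{C|u|^2}$. Whp $\|X\|\le C\sqrt p$.

(b) Let $T$ be a set of sites. If $\mathrm{Var}(u\cdot\eta)\to v$ and $(1+|T|)|u|_\infty^2\to0$, then the law of $u\cdot\eta$ given $\xi_T$ tends to $N(0,v)$, weakly in probability.

(c) For binary inputs, each spin takes either value with probability at least $c$ given all the others. An affine function of $\xi$ with $k$ coefficients of modulus at least $\tau>0$ lies in a given interval of length $\tau$ with probability at most $C/\sqrt k$.

(d) Whp, for every $y\in\mathbb R^p$ there is a $v\in\mathbb R^N$ with $\sum_i v_i=0$ and $|v|+|Xv-y|_\infty\le C_\alpha|y|/\sqrt N$.

(e) $1\le\alpha^-\le\alpha^+\le C\ln r$.

*Proof.* We treat binary inputs; the Gaussian case is the same or simpler.

(a) The spectrum of $(S^{|i-j|})$ lies between $\frac{1-S}{1+S}$ and its inverse. The variables $\eta_1$ and $\eta_i-S\eta_{i-1}$ are bounded martingale differences. The sum $u\cdot\eta$ is a linear combination of them with coefficient norm at most $|u|/(1-S)$. Azuma's bound gives the exponential moment, and the usual net argument gives $\|X\|$.

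(b) The fresh draws cut the chain into blocks $B$ with independent values. The length of the block containing a given site has exponential tails. With $U_B=\sum_{i\in B}u_i$, this gives
$$E\sum_{B\cap T\ne\emptyset}U_B^2\le C|T||u|_\infty^2,\qquad E\sum_BU_B^4+\mathrm{Var}\sum_BU_B^2\le C\sum_iu_i^4 .$$
The variance is bounded by the Efron–Stein inequality applied to the independent cuts. Hence $(1-m^2)\sum U_B^2\to v$ in probability. Now condition on the cuts and on $\xi_T$, and apply Lyapunov's theorem to the blocks missing $T$.

(c) The first claim holds because all transition probabilities are positive. For the second, choose a parity class of sites containing at least $k/2$ of the large coefficients. Its spins are independent given the others. Apply the Kolmogorov–Rogozin inequality [12]: for independent $Y_i$ and $Q(Y)=\sup_xP(x\le Y\le x+\tau)$, one has $Q(\sum Y_i)\le C[\sum(1-Q(Y_i))]^{-1/2}$.

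(d) This is a Kashin-type argument (compare [13]). Let $\Pi$ project onto $\{\sum v_i=0\}$, and fix a unit vector $z\in\mathbb R^p$. Given the columns before column $2i$, the difference $(X^Tz)_{2i}-(X^Tz)_{2i-1}$ is a constant plus a centered variable with variance at least $c$ and bounded fourth moment. By the Paley–Zygmund inequality, its modulus exceeds $c$ with conditional probability at least $c$. Thus $|\Pi X^Tz|\ge c\sqrt N$ except with probability $e^{-cN}$. For small $\delta=\delta(\alpha)$, a net extends this whp to all unit vectors with at most $\delta N$ nonzero entries.

Split an arbitrary $z$ into its $\lfloor\delta N\rfloor$ largest entries and a remainder, whose norm is at most $|z|_1/\sqrt{\delta N}$. Using (a), we obtain
$$\sqrt N|z|\le C_\alpha\big(|\Pi X^Tz|+|z|_1\big).$$
This inequality between support functions gives (d).

(e) By (c), a subspace of dimension $k$ contains $\xi$ with probability at most $(1-c)^{N-k}$. So for $\alpha<1$ the inputs are whp linearly independent and can be given any fields.

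For the upper bound we count as in [1]. The at most $4rp$ boundary hyperplanes of (1) form at most $(Cr\alpha)^{N+1}$ faces. Each face stores at most one output vector, and each output vector has probability at most $e^{-cp}$. ∎

Let $G$ be the standard Gaussian measure on $\mathbb R$. For a probability measure $\nu$, define
$$D_L(\nu)=\sup\Big\{\int\varphi\,d\nu-\ln\int e^\varphi dG:\ \varphi\text{ is }L\text{-Lipschitz}\Big\}. \tag{2}$$
This divergence, studied in [14], is a relative entropy at resolution $1/L$. It is nonnegative and nondecreasing in $L$.

The first bound says that a solution consists of finitely many large couplings and a remainder whose fields have small divergence.

**Proposition 1.** Let $1\le\alpha<\alpha^+$, and let $\mathcal L\subset[1,\infty)$ be finite. There exist a finite set of sites $T$ (empty for Gaussian inputs), an affine function $b$ of $x=\xi_T$, a number $\sigma>0$, and finitely supported probability measures $\nu_{x,\zeta}$ such that
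$$b(x)+\sigma\,\mathrm{supp}\,\nu_{x,\zeta}\subset I_\zeta,\qquad E\,D_L(\nu_{x,\zeta})\le\frac{\ln(C\alpha L)}{\alpha}\quad(L\in\mathcal L). \tag{3}$$

*Proof. Step 1: removing the large couplings.* This step is needed only for binary inputs. Given $\delta>0$, we claim that there is a $k$, independent of $N$, with the following property. Whp every solution of (1) admits a set $T$, with $1\le|T|\le k$, such that the restriction $w'$ of $w$ to the other sites satisfies
$$|T|\,|w'|_\infty^2<\delta|w'|^2. \tag{4}$$

For fixed $k$, whp the empirical frequencies of $(\xi_T,\zeta)$ are $1+o(1)$ times their probabilities, simultaneously for all $|T|\le k$. Let $\tau_1\ge\tau_2\ge\cdots$ be the ordered $|w_i|$, and put $\rho_j^2=\sum_{i>j}\tau_i^2$. Write the field as $b+w''\cdot\eta$, where $b$ is affine in the spins carrying the $k$ largest couplings and $|w''|=\rho_k$. Both outputs occur with every configuration of these spins, so $\rho_k>0$.

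Take $k_0=\lceil Cr^2\rceil\le k$. By Lemma 1(c), $b$ is farther than $\tau_{k_0}$ from all endpoints of $I_+$ with probability at least $1/2$. In that event one of the two outputs requires $|w''\cdot\eta|\ge\tau_{k_0}$. Hence $|Xw''|^2\ge cp\tau_{k_0}^2$, and so $\rho_k^2\ge c\tau_{k_0}^2>0$.

If $j\tau_j^2\ge\delta\rho_j^2$ for all $k_0\le j\le k$, then
$$\rho_k^2\le\frac{k_0}{\delta}\,\tau_{k_0}^2\prod_{k_0<j\le k}(1+\delta/j)^{-1}.$$
For large $k$ this is a contradiction, which proves (4).

*Step 2: a union bound.* Write the field as $b(\xi_T)+\sigma u\cdot\eta$, with $\sigma u=w'$ and $\mathrm{Var}(u\cdot\eta)=1$. For Gaussian inputs take $w'=w$. Let $\nu_{x,\zeta}$ be the empirical law of $u\cdot\eta^\mu$ among the patterns of type $(x,\zeta)$.

The $L$-Lipschitz functions with $\int e^\varphi dG=1$ form a compact set in the norm $\sup|\varphi(z)|/(1+z^2)$. Fix a finite $1/\alpha$-net of this set for each $L\in\mathcal L$. By Lemma 1(a,b), we can choose $\delta$ so small that (4) implies
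$$E\exp\varphi_{\xi_T,\zeta}(u\cdot\eta)\le1+1/\alpha$$
for every family $(\varphi_{x,\zeta})$ of net functions. For a fixed $T$, $u$ and family, the sum of these functions over the patterns therefore exceeds $N\ln(C_1\alpha L)$ with probability at most $(e/C_1\alpha L)^N$.

The admissible $u$ have a net of mesh $1/(\alpha L)$ and size $(C\alpha L)^N$. The number of sets $T$ and families is polynomial in $N$. For large $C_1$ the bound thus holds whp for all of them. Since $\|X\|\le C\sqrt p$, passing from the two nets to arbitrary $u$ and $\varphi$ changes the average over patterns by at most $C/\alpha$.

Finally, take suprema over the $\varphi_{x,\zeta}$ and replace frequencies by probabilities. As $\alpha<\alpha^+$, for some large $N$ a solution exists together with all the above events. This gives (3). ∎

For the converse, let $f$ be a probability density with respect to $G$, and put
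$$P_qf(z)=\int f\big(qz+\sqrt{1-q^2}\,y\big)\,dG(y),\qquad \Psi_f(q)=\int f\ln P_qf\,dG,\qquad t(q)=-\tfrac12\ln(1-q^2).$$

**Proposition 2.** Let $b$ be an affine function of finitely many fixed spins (a constant for Gaussian inputs), and let $\sigma>0$. Give each pattern a class $j$ from a finite set, with probabilities depending only on these spins and on $\zeta$. Let $f_j$ be continuous, compactly supported densities such that $b(\xi)+\sigma\,\mathrm{supp}f_j$ lies almost surely in the interior of $I_\zeta$. If
$$\alpha\,E\,\Psi_{f_j}(q)\le t(q)\qquad(|q|<1), \tag{5}$$
then $\alpha^-\ge\alpha$.

*Proof.* We may assume $\alpha\ge1$.

*Step 1: a truncated second moment.* Equip the hyperplane $\sum u_i=0$ with the scalar product $\mathrm{Cov}(u\cdot\xi,u'\cdot\xi)$, and draw $u$ uniformly from its unit sphere. Condition on the whp event that $|u|_\infty$ and $\big||u|^2-E|u|^2\big|$ are at most $N^{-1/4}$. The overlap $q$ of two samples has density at most $C\sqrt N e^{-(N-4)t(q)}$.

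For $\delta>0$, put $\varphi_{j,q}=\ln(P_qf_j+\delta)$ and $\Psi^\delta(q)=E\int f_j\varphi_{j,q}\,dG$. With $z^\mu=u\cdot\xi^\mu$, define
$$W(u)=\prod_\mu f_{j^\mu}(z^\mu)\cdot\mathbf 1\Big\{\sum_\mu\varphi_{j^\mu,q}(z^\mu)\le p\big(\Psi^\delta(q)+\delta\big)\text{ for all }|q|\le1\Big\}.$$

By Lemma 1(b), $Ef_j(z)=1+o(1)$. After tilting the pattern law by $f_j(z)$, the indicator equals one whp. This follows from the law of large numbers and the uniform continuity of $\varphi_{j,q}(z)$ on compact sets. Thus $EW(u)=e^{o(N)}$, uniformly in $u$.

For a pair with overlap $q$,
$$W(u)W(u')\le e^{p(\Psi^\delta(q)+\delta)}\prod_\mu\frac{f_{j^\mu}(z^\mu)f_{j^\mu}(z'^\mu)}{P_qf_{j^\mu}(z^\mu)+\delta}.$$
Apply Lemma 1(b) to linear combinations of $u$ and $u'$. Each factor then has mean at most $\int f_j\,dG+o(1)=1+o(1)$, uniformly. The second moment of the $u$-average of $W$ is consequently at most
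$$\exp N\Big(\sup_q\big[\alpha\Psi^\delta(q)-t(q)\big]+\alpha\delta+o(1)\Big).$$
As $\delta\downarrow0$, the supremum has a nonpositive limit. Indeed, $t\to\infty$ at $q=\pm1$, and on compact subintervals we can use (5) and Dini's theorem. By Cauchy–Schwarz, the event $\mathcal E$ that some admissible $u$ has $f_{j^\mu}(z^\mu)>0$ for all $\mu$ has probability $e^{-o(N)}$.

*Step 2: passing to typical patterns.* We use Marton's coupling [15]. Let $Q$ be the law of one pattern with its class. Draw a sample conditioned on $\mathcal E$, together with a witness $u$. Let $Q_\mu$ be the conditional law of its $\mu$th pattern given the earlier ones, and let $\epsilon_\mu$ be the total variation distance from $Q_\mu$ to $Q$. Pinsker's inequality and the chain rule give
$$2\sum_\mu E\epsilon_\mu^2\le-\ln P(\mathcal E)=o(N).$$

Keep pattern $\mu$ with probability $\min(1,dQ/dQ_\mu)$, and otherwise replace it by a fresh draw from $(Q-Q_\mu)_+/\epsilon_\mu$. The new sample has law $Q^{\otimes p}$. Given the earlier patterns, replacement has probability $\epsilon_\mu$.

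The replacement law has density at most $1/\epsilon_\mu$ with respect to $Q$. By Cauchy–Schwarz, $1+(u\cdot\xi)^2$ has mean at most $C\epsilon_\mu^{-1/2}$ under it. Let $y_\mu$ be the displacement from the new $z^\mu$ to the nearest point of $\mathrm{supp}f_{j^\mu}$. Then
$$E|y|^2=O\Big(\sum_\mu E\sqrt{\epsilon_\mu}\Big)=o(N).$$

*Step 3: removing all errors.* Lemma 1(d) gives whp a $v$ with $\sum v_i=0$ and $|v|=o(1)$ such that every $(u+v)\cdot\xi^\mu$ is within $o(1)$ of $\mathrm{supp}f_{j^\mu}$. The field $b(\xi)+\sigma(u+v)\cdot\xi$ then satisfies (1). ∎

*Remark.* The threshold of this solution is the constant term of $b$. Its gain converges, because $E|u|^2$, the normalized trace of the inverse covariance on the hyperplane, converges. Its fields stay in a fixed compact subset of the interior of $I_\zeta$, so the gain can be rescaled to equal its limit. When $b$ is linear, the lower bound therefore holds in the exact setting of [7], with a fixed gain and no threshold.

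We shall estimate $\Psi_f$ in two ways. First, $P_qf(z)=\int k_q(z,y)f(y)\,dG(y)$, where
$$k_q(z,y)=\exp\Big(t(q)+\frac{y^2}2-\frac{(y-qz)^2}{2(1-q^2)}\Big). \tag{6}$$
Second, let $h_k$ be the orthonormal Hermite polynomials for $G$, and put $c_k=\int h_kf\,dG$. Jensen's inequality and Mehler's formula give
$$\Psi_f(q)\le\ln\int fP_qf\,dG\le\sum_{k\ge1}|q|^kc_k^2. \tag{7}$$
We also use $h_k'=\sqrt k\,h_{k-1}$ and the inequality $|h_k(z)|\le e^{z^2/4}$ [16].

## III. RESULTS

### A. Arbitrary input-output relations

**Theorem 1.** Fix $m_o$ and two input ensembles, each binary or Gaussian as in Section II. There is a constant $C$ such that, for all acceptance sets with at most $r$ intervals each, the two capacities satisfy
$$\alpha_1^+\le C\,(\ln\ln r)\,\alpha_2^-.$$

The idea is that only $O(\ln\ln r)$ resolutions matter. A single configuration of the strongly coupled spins is reasonably good at all of them, and a threshold can imitate that configuration.

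*Proof.* Put $\ell=\ln\ln r$, $\alpha=\alpha_1^+/2$ and $d=\ell/\alpha$. Since $\alpha_2^-\ge1$, we may assume that $d$ is below a small constant. By Lemma 1(e), $1/d\le\alpha\le C\ln r$. Hence $r$ is large, $d^{-4}\le r$, and $\ln\alpha\le C\ell$.

*Step 1: choosing a configuration.* Apply Proposition 1 to the first ensemble with $L_i=\alpha^{4\cdot2^i}$, from $i=0$ up to the first index with $L_i\ge r^{6/d}$. There are $O(\ell)$ such indices. By averaging, some $x$ satisfies
$$\sum_\zeta\Big[D_{L_0}(\nu_{x,\zeta})+\frac1\ell\sum_i2^{-i}D_{L_i}(\nu_{x,\zeta})\Big]\le\frac{C\ln\alpha}\alpha .$$
Fix this $x$ and either output $\zeta$. By monotonicity in $L$, the measure $\nu=\nu_{x,\zeta}$ satisfies
$$D_{d^{-4}}(\nu)\le Cd,\qquad D_L(\nu)\le Cd\ln L, \tag{8}$$
the second bound holding for $e\le L\le r^{6/d}$. We now modify $\nu$ until Proposition 2 applies.

*Step 2: truncation.* If $0\le\rho\le2$ is a probability density with respect to $\nu$, then
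$$D_L(\rho\nu)\le2D_L(\nu)+2\,\mathrm{Var}_\nu\,\rho. \tag{9}$$
To see this, use $\rho s\le2\ln\frac{1+e^s}2+2(\rho-1)^2$, which is the bound of binary relative entropy by $\chi^2$. If $\varphi$ is $L$-Lipschitz with $\int e^\varphi dG=1$, then $\ln\frac{1+e^\varphi}2$ has the same two properties, and (9) follows.

Let $R=\sqrt{2\ln(1/d)}$. Test (8) with a function rising linearly from $0$ at $|z|=R-1/R$ to $1$ at $|z|=R$, and constant elsewhere. This gives $\nu(|z|\ge R)\le Cd$. By (9), conditioning $\nu$ on $(-R,R)$ preserves (8).

*Step 3: smoothing.* Cut $\{|z|<R:\ b(x)+\sigma z\in I_\zeta\}$ into at most $r^3$ intervals $J$, of positive length at most $r^{-2}$. Put
$$\nu'=\sum_J\nu(J)\,G(\cdot\,|\,J).$$
We claim that $\nu'$ satisfies (8) for *all* $L\ge e$. For $L\le r$, this follows from $D_L(\nu')\le D_L(\nu)+Lr^{-2}$.

Let $L>r$, and let $\varphi$ be $L$-Lipschitz with $\int e^\varphi dG=1$. Integrating over an interval of length $1/L$ shows that $e^\varphi\le CL/d\le L^2$ on $[-R,R]$. Let $a_J$ be the $G$-average of $\varphi$ on $J$. Define $\lambda\in(0,1]$ by $L^\lambda=\min(L,r^{1/d})$, and set
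$$\psi(z)=\max_J\big[\lambda a_J-L^{6\lambda}\,\mathrm{dist}(z,J)\big].$$
By Jensen's inequality,
$$\int e^\psi dG\le\sum_Je^{\lambda a_J}\big(G(J)+L^{-6\lambda}\big)\le1+r^3L^{-4\lambda}\le1+d.$$
Since $L^{6\lambda}\le r^{6/d}$, (8) gives
$$\lambda\int\varphi\,d\nu'\le\int\psi\,d\nu\le D_{L^{6\lambda}}(\nu)+d\le Cd\lambda\ln L.$$
This proves the claim.

Next multiply $\nu'$ by a continuous cutoff with values in $[0,1]$, which vanishes near the endpoints of the $J$ and equals one outside a set of mass $d$. After normalization, (9) again preserves (8).

*Step 4: centering.* Any probability measure on $[-R,R]$ satisfying (8) has Hermite coefficients
$$|c_k|\le C\sqrt d\quad(1\le k\le d^{-8}),\qquad |c_k|\le d^{-1/2}\quad(\text{all }k). \tag{10}$$
The second bound is immediate. For the first, let $\psi=\sqrt d\,h_k$ on $[-R,R]$, extended continuously by constants. Then $|\psi|\le1$ and $\psi$ is $\sqrt k$-Lipschitz. Since $G(|z|>R)\le d$, both $|\int\psi\,dG|$ and $\int\psi^2dG$ are at most $2d$. Hence $\ln\int e^{\pm\psi}dG\le4d$, and (8) gives $\sqrt d\,|c_k|\le Cd$.

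In particular, our measure has mean $c_1=O(\sqrt d)$ and variance $v\ge1/2$. Reweight it by $\rho=1-c_1(z-c_1)/v$. For small $d$ this factor lies in $[0,2]$, and its variance is $O(d)$. The resulting continuous density $f_\zeta$ has mean zero and satisfies (8) and (10). It also satisfies the support condition of Proposition 2, with the constant $b(x)$.

*Step 5: checking (5).* For $|q|\le1/2$, (7), (10) and $c_1=0$ give $\Psi_{f_\zeta}(q)\le Cdq^2\le Cd\,t(q)$.

For $|q|>1/2$, put $t=t(q)$ and $L=d^{-2}e^{2t}$. By (6), $\varphi=\ln P_qf_\zeta$ has slope at most $2Re^{2t}\le L$ in modulus on $[-R,R]$. Continue it outside this interval so that it decreases at rate $L$. The measure $(P_qf_\zeta)G$ has Lebesgue density at most $e^t$, so
$$\int e^\varphi dG\le1+2e^t/L\le1+d.$$
Therefore $\Psi_{f_\zeta}(q)\le D_L(f_\zeta G)+d$. Either $L\le d^{-4}$ or $\ln L\le4t$. In both cases (8) gives $\Psi_{f_\zeta}(q)\le Cd\,t$.

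Proposition 2 for the second ensemble, with class $\zeta$, now yields $\alpha_2^-\ge c/d=c\alpha/\ell$. ∎

### B. Binary versus Gaussian patterns

Our examples are built from combs of very different fineness. Each level of fineness can hold about $N$ patterns. A few large couplings send different input configurations to different combs, so that many levels are used at once.

Fix an integer $A\ge30$, and let $n$ be sufficiently large. For $1\le j\le n$, put
$$s_j=nA^{2j-2},\qquad\lambda_j=e^{-s_j},\qquad R=n^{1/4}.$$
Let $Z_j$ consist of the points of $\lambda_j\mathbb Z\cap[-R,R]$ that are at distance at least $\lambda_i^2$ from $Z_i$ for every $i<j$. The *comb of level $j$* is
$$K_j=Z_j+[-\lambda_j^A,\lambda_j^A].$$
It is symmetric, has at most $\lambda_j^{-2}/2$ intervals, and is at distance at least $\lambda_j^2/2$ from every other comb.

**Lemma 2.** There are continuous densities $f_j$, supported in the interior of $K_j$, such that
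$$\sum_{j=1}^n\max\big(\Psi_{f_j}(q),0\big)\le(1+9/A)\,t(q)\qquad(|q|<1).$$

*Proof.* Let $U_j$ be the set of reals whose nearest point in $\lambda_j\mathbb Z$ belongs to $Z_j$. Then
$$G(U_j^c)\le G(|z|>R-1)+12R\sum_i\lambda_i\le n^{-2}.$$
Draw a point from $G(\cdot\,|\,U_j)$, round it to $Z_j$, and add symmetric triangular noise on $[-\lambda_j^A/2,\lambda_j^A/2]$. Let $f_j$ be the resulting density with respect to $G$. It is even and at most $8\lambda_j^{1-A}$. Together with (6), this gives
$$\Psi_{f_j}\le As_j,\qquad\Psi_{f_j}\le t+\sqrt n. \tag{11}$$

The squares of the nonconstant Hermite coefficients of $G(\cdot\,|\,U_j)$ sum to $1/G(U_j)-1\le2n^{-2}$. Rounding and noise change the $k$th coefficient by at most $\lambda_j\sqrt k\,e^{\sqrt n/2}$. Also $\sum_{k\ge2}k|q|^k\le8q^2e^{4t}$. So for $4t\le s_j$, (7) gives
$$\Psi_{f_j}\le4n^{-2}q^2+16q^2e^{\sqrt n+4t-2s_j}\le10n^{-2}t. \tag{12}$$

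If (12) applies to every level, we are done. Otherwise let $j$ be the last index with $s_j<4t$, so that $t>n/4$. Use the first bound of (11) below $j$, the second at $j$, and (12) above $j$. The sum is at most
$$2s_j/A+t+\sqrt n+10t/n\le(1+9/A)\,t.\qquad∎$$

A *comb relation* is specified by a set $\mathcal B$ of at most $e^{\sqrt n}$ centers, at mutual distances at least $e^{3n}$, and by disjoint nonempty sets of levels $\Gamma(\beta,+)$ and $\Gamma(\beta,-)$ for each center $\beta$. Its acceptance sets are
$$I_\zeta=\bigcup_{\beta\in\mathcal B}\ \bigcup_{j\in\Gamma(\beta,\zeta)}(\beta+K_j).$$
For small $\delta>0$, these are the sets $g^{-1}(\zeta)$ of the continuous piecewise linear relation
$$g(h)=\big(1-\mathrm{dist}(h,I_+)/\delta\big)_+-\big(1-\mathrm{dist}(h,I_-)/\delta\big)_+ .$$
This relation is odd when $I_-=-I_+$.

**Lemma 3.** Let $n$ be large in terms of $A$, $m_o$ and the ensemble. Suppose that a comb relation has $\alpha^+>\alpha$, where $2\le\alpha\le2n$. Then there are an affine function $b$ of finitely many spins (constant for Gaussian inputs) and a random field $H\in I_\zeta$, defined jointly with $(\xi,\zeta)$, such that
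$$E|H-b(\xi)|\le e^{2n},\qquad P(H\in\beta+K_j)\le\frac{A-1}{A-5}\cdot\frac1\alpha$$
for every comb $\beta+K_j$ of the relation.

*Proof.* Apply Proposition 1 with $\mathcal L=\{1,e^{n/2},\lambda_1^{3-A},\dots,\lambda_n^{3-A}\}$. Draw $Z$ from $\nu_{x,\zeta}$, and put $H=b(x)+\sigma Z$. Testing with $|z|$ gives $E|Z|\le C$.

Suppose that a set $Y$ is covered by $M<L/2$ intervals of length at most $\sigma/L$, with $L\in\mathcal L$. The test function
$$\Big(\ln\frac L{2M}-L\,\mathrm{dist}\Big(z,\frac{Y-b(x)}\sigma\Big)\Big)_+$$
has exponential $G$-integral at most $2$. Therefore
$$P(H\in Y)\ln\frac L{2M}\le\ln2+\frac{\ln(C\alpha L)}\alpha. \tag{13}$$

If $\sigma\ge e^n$, take $Y=I_+\cup I_-$, $M=|\mathcal B|$ and $L=e^{n/2}$. Then (13) fails, since $\alpha\ge2$. So $\sigma<e^n$, which proves the first claim.

Now let $Y=\beta+K_j$. If $\sigma\ge2\lambda_j^3$, then (13) with $L=\lambda_j^{3-A}$ gives $(A-5)s_jP(H\in Y)\le(A-1)s_j/\alpha$. Here we used $\alpha\ln2+\ln(C\alpha)\le2s_j$.

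If $\sigma<2\lambda_j^3$, distinguish two kinds of $x$. When $\mathrm{dist}(b(x),Y)\ge\lambda_j^2/4$, the event $H\in Y$ forces $|Z|\ge1/(8\lambda_j)$. For the remaining $x$, the output opposite to that of $Y$ forces the same inequality. Thus
$$P(H\in Y)\le C\,P\big(|Z|\ge1/(8\lambda_j)\big)\le C\lambda_j\le1/\alpha.\qquad∎$$

**Theorem 2.** Fix $m_o$ and any binary ensemble $(m,S)$. For every sufficiently large $r$ there is an odd, continuous, piecewise linear relation, with at most $r$ intervals per output, for which
$$\alpha^-_{\rm binary}\ge\frac{\ln\ln r}{30},\qquad\alpha^+_{\rm Gaussian}\le3.$$

*Proof.* Take $A=30$, and let $n$ be the largest even integer not exceeding $(\ln\ln r)/7$. By Lemma 1(c), for some $k=O(\ln n)$ every value $y$ of $\zeta\cdot(\xi_1,\dots,\xi_k)$ has probability at most $1/n$.

Assign a level $j(y)$ to each $y$, using the first $n/2$ levels when $y_1=1$ and the others when $y_1=-1$. By always choosing a least loaded level, we ensure that each level has probability at most $3/n$.

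Let $b(x)=e^{3n}\sum_{i\le k}2^ix_i$ for $x\in\{\pm1\}^k$. Use these values as centers, with $\Gamma(b(x),\zeta)=\{j(\zeta x)\}$. Then $I_-=-I_+$, and each set has at most $\exp(3nA^{2n})\le r$ intervals.

For binary inputs, apply Proposition 2 with this $b$, with $\sigma=1$, and with class $j(\zeta x)$. By Lemma 2, condition (5) holds at $\alpha=n/4$, because $\frac34(1+\frac9{30})<1$. This gives the lower bound.

For Gaussian inputs, suppose that $\alpha^+>3$, and apply Lemma 3 with $\alpha=3$. Its function $b$ is constant, so $H$ lies in the two combs of one fixed center with probability at least $1-3e^{-n}$. But those combs have total probability at most $\frac23\cdot\frac{29}{25}<0.8$, a contradiction. ∎

### C. Biased and correlated patterns

Fix $s<1$, and let $\mathcal P$ be the set of parameters $a=(m,S,m_o)$ with $|m|\le s$, $|m_o|\le s$ and $0\le S\le s$.

**Theorem 3.** Let $F>0$ be continuous on $\mathcal P$, and suppose that

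(i) $F$ is even in $m$;

(ii) $(1+m_o)F$ is nondecreasing and $(1-m_o)F$ is nonincreasing in $m_o$;

(iii) $F(m,S,m_o)\ge F(m,S^l,m_o)$ for all integers $l\ge1$.

Then for every $\epsilon\in(0,1/2)$ there are a continuous piecewise linear relation and a constant $\Lambda>0$ such that the binary capacities satisfy
$$(1-\epsilon)\Lambda F\le\alpha^-\le\alpha^+\le(1+\epsilon)\Lambda F\quad\text{throughout }\mathcal P.$$

Conditions (i) and (ii) hold for the capacities $\alpha^\pm$ of every relation. The first follows by reversing the signs of $\xi$ and $w$. The second holds because a storable sample remains storable when patterns of either output are discarded. For $S=0$, the theorem therefore characterizes all positive continuous limiting shapes of the capacity.

*Proof. Construction.* Let $\delta>0$ be small. Constants in $O(\cdot)$ depend only on $F$ and $s$. Choose $\delta'$ so that changing each parameter by at most $\delta'$ changes $F$ by a factor within $1\pm\delta$. Let $\pi_a$ be the law of two neighboring spins at parameter $a$.

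There is a $c_0>0$ with the following property. Consider a pair of variables, each a constant $\pm1$ or a spin $\pm\xi_i$ of the ensemble $a$. If their law has relative entropy below $c_0$ with respect to $\pi_{a'}$, where $a'=(m',S',m_o')$, then
$$\big||m|-|m'|\big|\le\delta',\qquad|S^l-S'|\le\delta'\quad\text{for some }l\ge1. \tag{14}$$
Indeed, by Pinsker's inequality both means are close to $m'$, so neither variable is constant. Their correlation coefficient is $\pm S^l$, where $l$ is the distance between the two sites, and it is close to $S'\in[0,s]$. This also excludes $l=0$.

Choose $k$ so that $e^{-kc_0}\le\delta$ and all atoms of every $\Pi_a=\pi_a^{\otimes k}$ are at most $\delta$. Then choose a finite net $\mathcal N\subset\mathcal P$ such that every $a$ has a net point at which $F$, $1\pm m_o$ and all atoms of $\Pi_a$ agree with their values at $a$ within factors $1\pm\delta$.

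Take rationally independent reals $e_{a',i}$, for $a'\in\mathcal N$ and $i\le2k$. Let $\mathcal B_0$ consist of the points
$$\beta(a',x)=\sum_ix_ie_{a',i},\qquad x\in\{\pm1\}^{2k}.$$
The centers are the points of $\Delta\mathcal B_0$, with $\Delta$ chosen last. To the center $\Delta\beta(a',x)$ and the output $\zeta$, give
$$n(a',x,\zeta)=\Big\lceil\Lambda F(a')\,\Pi_{a'}(x)\,\frac{1+\zeta m_o'}2\Big\rceil$$
levels that are used nowhere else. Let $n$ be the total number of levels, and put $A=\lceil1/\delta\rceil$. Fix $\Lambda$ so large that rounding costs at most a factor $1+\delta$, that $\Lambda F\ge2$ and $|\mathcal B_0|\le e^{\sqrt n}$, and that Lemmas 2 and 3 apply throughout $\mathcal P$.

*Lower bound.* Given $a$, take its net point $a'$. Choose $k$ pairs of neighboring sites so far apart that their joint law is within a factor $1\pm\delta$ of $\Pi_a$. If $x$ denotes their spins, put $b=\Delta\beta(a',x)$ and $\sigma=1$. Draw the class uniformly from the $n(a',x,\zeta)$ available levels.

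Each level then has probability at most $(1+O(\delta))/(\Lambda F(a))$. Proposition 2 and Lemma 2 give $\alpha^-\ge(1-O(\delta))\Lambda F(a)$.

*Upper bound, Step 1: identifying the large couplings.* Suppose that along a sequence $\Delta\to\infty$ there are parameters $a$ with
$$\alpha^+>\alpha:=(1+\epsilon)\Lambda F(a).$$
Since $n\ge\Lambda F(a')$ for every net point, we have $2\le\alpha\le2n$. Lemma 3 supplies $b$ and $H$, and $Y=b(\xi)/\Delta$ satisfies $\mathrm{dist}(Y,\mathcal B_0)\to0$ in probability.

Let $T$ carry the $k_0=\lceil C|\mathcal B_0|^2\rceil$ largest coefficients of $Y$, padded with zeros if necessary. By Lemma 1(c), the smallest of these tends to zero. The norm of the remaining coefficients also tends to zero. Otherwise, along a subsequence, Lemma 1(b) would make $Y$ asymptotically Gaussian given $\xi_T$, with variance bounded below. It could not then concentrate near a finite set.

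Every configuration of $\xi_T$ has probability at least $c^{k_0}$. Along a subsequence, therefore, $Y-\chi(\xi_T)\to0$ in probability for a fixed affine map $\chi:\{\pm1\}^{k_0}\to\mathcal B_0$. With probability tending to one, $H$ lies in a comb with center $\Delta\chi(\xi_T)$.

Write $Q(a',x)=P\big(\chi(\xi_T)=\beta(a',x)\big)$. Sum the bound of Lemma 3 over the levels of one center and one output, and recall that $\zeta$ is independent of $\xi$. For large $\Delta$ we obtain
$$(1+\epsilon)F(a)\,Q(a',x)\,(1+\zeta m_o)\le(1+O(\delta))\,F(a')\,\Pi_{a'}(x)\,(1+\zeta m_o'). \tag{15}$$
In particular $Q(a',x)\le C_F\Pi_{a'}(x)\le C_F\delta$, where $C_F$ depends only on $F$. For small $\delta$, the map $\chi$ therefore takes more than four values.

*Step 2: only one net point is used.* Expand $\chi=\sum\chi_{a',i}\,e_{a',i}$, with $\chi_{a',i}\in\{0,\pm1\}$. By rational independence, the mixed second differences of each $\chi_{a',i}$ vanish, so each is affine. For a given $a'$, these functions all have the same zero set.

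Suppose that $a'$ is used by some, but not all, configurations $y$ of $\xi_T$. Then each $\chi_{a',i}$ has the form $\pm(1\pm y_j)/2$ or $\pm(y_j\pm y_{j'})/2$. Such a function is nonzero on exactly half of the cube, and is determined up to sign by its zero set. Exactly two net points would be used, each with at most two values of $\chi$. This was excluded in Step 1.

Hence a single $a'$ is used, and each $\chi_{a',i}$ is a constant $\pm1$ or a spin up to sign.

*Step 3: comparing the parameters.* The relative entropy of $Q(a',\cdot)$ with respect to $\pi_{a'}^{\otimes k}$ is at most $\ln C_F<kc_0$. Relative entropy with respect to a product measure is at least the sum over the marginals. So one of the $k$ pairs has relative entropy below $c_0$, and (14) holds. By (i) and (iii),
$$F(a')\le(1+\delta)F(m,S,m_o').$$
Choose $\zeta$ with $\zeta m_o\ge\zeta m_o'$. By (ii),
$$F(m,S,m_o')\,(1+\zeta m_o')\le F(a)\,(1+\zeta m_o).$$
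Summing (15) over $x$ now gives $1+\epsilon\le1+O(\delta)$, which is false for small $\delta$. Thus every sufficiently large $\Delta$ gives the upper bound on all of $\mathcal P$. ∎

Two choices of $F$ bear directly on [7].

First take $F=F_1(|m|)F_2(S)$, with both factors positive and continuous and $F_2$ nondecreasing. Up to the error $\epsilon$, the capacity is then independent of the output bias and has the prescribed dependence on the inputs.

Next take $F=1/(1+|m_o|)$. The capacity then decreases with the output bias, by a factor arbitrarily close to $2$ when $s$ is near $1$ and $\epsilon$ is small. By (ii), no greater decrease from the unbiased value is possible.

The lower bounds in Theorems 2 and 3 use a linear $b$. By the remark after Proposition 2, they hold at a fixed gain and without a threshold. The upper bounds hold for all gains and thresholds simultaneously. No rescaling can therefore remove these effects.

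## IV. CONCLUSIONS

We have compared the capacities of graded-response perceptrons for Gaussian and binary Markov inputs, with random binary outputs and optimized gain and threshold. The independence of the inputs proposed in [7] is exact among Gaussian ensembles. When the binary ensembles are included, it holds up to a factor of order $\ln\ln r$, and that order is optimal. For general non-monotonic relations, neither a scaling law in the input bias nor monotonicity in the output bias survives.

The mechanism is a finite number of large couplings, which a calculation with Gaussian local fields does not see. Our examples need very many intervals, and they do not decide whether the scaling of [7] is exact for the reversed wedge. We also leave open the largest ratio, as a function of $r$, between two fixed binary ensembles, and whether condition (iii) is necessary.

## REFERENCES

[1] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965).

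[2] E. Gardner, J. Phys. A **21**, 257 (1988).

[3] G. Boffetta, R. Monasson and R. Zecchina, J. Phys. A **26**, L507 (1993).

[4] D. Bollé and R. Erichsen Jr., J. Phys. A **29**, 2299 (1996).

[5] R. Monasson, J. Phys. A **25**, 3701 (1992).

[6] W. Tarkowski and M. Lewenstein, J. Phys. A **26**, 2453 (1993).

[7] D. Bollé and T. Verbeiren, *Correlated patterns in non-monotonic graded-response perceptrons*, arXiv:cond-mat/9907392.

[8] OpenAI, *The free energy of the spherical random perceptron*, preprint, github.com/openai/math (2026).

[9] F. Camilli, P. Contucci, F. Gerace and E. Mingione, arXiv:2612.04281.

[10] F. Gerace, F. Krzakala, B. Loureiro, L. Stephan and L. Zdeborová, Phys. Rev. E **109**, 034305 (2024).

[11] A. Montanari and B. Saeed, *Universality of empirical risk minimization*, arXiv:2202.08832.

[12] B. A. Rogozin, Theory Probab. Appl. **6**, 94 (1961).

[13] Yu. Lyubarskii and R. Vershynin, IEEE Trans. Inf. Theory **56**, 3491 (2010).

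[14] P. Dupuis and Y. Mao, ESAIM Control Optim. Calc. Var. **28**, 10 (2022).

[15] K. Marton, IEEE Trans. Inf. Theory **32**, 445 (1986).

[16] J. Indritz, Proc. Amer. Math. Soc. **12**, 981 (1961).
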